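# Exact Rank Verification for Unbalanced Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In balanced experiments and in Gaussian models, unadjusted two-sided tests suffice to verify that an observed winner is the best candidate. We show that neither balance nor normality is needed. Under one concavity condition on an exponential family, consider declaring a candidate the best when it beats every rival in the classical exact two-sided test at level $\alpha$. The declaration is wrong with probability at most $\alpha$, in finite samples and for any number of candidates. The result covers Fisher's exact test with arbitrary sample sizes, Poisson counts with arbitrary exposures, stratified binary trials, and Bradley–Terry tournaments with arbitrary schedules. We extend it to ordered rankings and top-$K$ sets, and we also treat normal samples with unknown, unequal variances.

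## 1 Introduction

Comparative studies usually end by naming a winner. A clinical trial reports the arm with the highest response rate, a safety audit the site with the highest incident rate, and a leaderboard its strongest player. Rank verification asks whether the data support such a statement, given that the same data suggested it.

These data are often counts, and the designs are seldom balanced. Arms enroll different numbers of patients, and some players meet far more often than others.

Our model is an exponential family. We observe $X$, taking values in $\mathbb Z^d$ or $\mathbb R^d$, with mass function or density proportional to

$$e^{\theta\cdot x}h(x).\tag{1}$$

The carrier $h$ is known and encodes the design. Candidate $i$ is the *best* if $\theta_i>\theta_j$ for all $j\ne i$. The classical exact test of $\theta_i\le\theta_j$ conditions on $X_i+X_j$ and on the remaining coordinates. Its p-value is

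$$p_{ij}(x)=\frac{\sum_{t\ge0}h(x+t(e_i-e_j))}{\sum_{t\in\mathbb Z}h(x+t(e_i-e_j))},\tag{2}$$

with integrals in the continuous case. Fix $0<\alpha<1$, and say that $i$ *beats* $j$ if $p_{ij}(X)\le\alpha/2$.

Gutmann and Maymin (1987) discovered that, in balanced location problems, beating the runner-up verifies the winner with no multiplicity correction. Hung and Fithian (2019) proved this for model (1) when $h$ is Schur-concave. That assumption makes $h$ symmetric, so all arms must have equal size and all pairs of players must meet equally often.

Goldwasser, Fithian and Hooker (2025) removed the symmetry for independent Gaussians with known variances, showing that rivals below the runner-up then matter. Sood (2025) showed that their test amounts to beating every rival, and that this rule is valid for any known Gaussian covariance. He also noted that the exact Bradley–Terry theory excludes unbalanced leaderboards. Outside these settings one can construct truncated tests that condition on the selection event (Fithian, Sun and Taylor, 2014; Sood, 2024). To our knowledge, it was not known whether the ordinary tests remain valid, even for independent binomials.

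Some assumption on $h$ is necessary. Appendix A gives families in which a candidate wrongly beats all rivals with probability arbitrarily close to $d\alpha/(2+(d-2)\alpha)$. This tends to one as $d$ grows.

Section 2 gives a condition that involves no symmetry and proves that it suffices. Section 3 treats ordered rankings and top-$K$ sets. Section 4 checks the condition in the standard models, and answers the question of Goldwasser et al. about unknown variances.

## 2 Verifying the Winner

We state the main result, explain its scope, and then give the proof.

### 2.1 Theorem Statement

Call a vector $e_i-e_j$ with $i\ne j$ a *transfer*. We call $h$ *transfer-concave* if it has finite mass on every line in the direction of a transfer, and

$$h(x)\,h\big(x+su+t(u-v)\big)\le h(x+su)\,h\big(x+t(u-v)\big)\tag{3}$$

for all $x$, all $s,t\ge0$, every transfer $u$, and every $v$ that is a transfer or zero. In the discrete case $s$ and $t$ are integers.

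With $v=0$, condition (3) says that $h$ is log-concave along $u$. In general, it says that a move along $u$ lowers the ratio $h(\cdot+su)/h(\cdot)$ at least as much as an equal move along any other transfer.

**Theorem 1.** *Let $X$ follow (1) with $h$ transfer-concave. For every $d$ and $\theta$,*

$$\mathbb P_\theta\Big(\text{some } i \text{ beats every } j\ne i,\ \text{ yet }\ \theta_i\le\max_{j\ne i}\theta_j\Big)\le\alpha .$$

Section 4 shows that the theorem applies to each of the following.

| Data | Quantity ranked | Pairwise test |
|---|---|---|
| Binomial, any sample sizes | success probability | Fisher's exact test |
| Poisson, any exposures | rate | conditional binomial test |
| Normal, known unequal variances | mean | $Z$-test |
| Normal samples, any sizes $\ge3$ | variance | $F$-test |
| Bradley–Terry or Luce, any schedule | strength | exact conditional test |
| Stratified binary outcomes, Rasch | treatment effect, ability | exact conditional logistic test |

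The bound is attained by two tied candidates with continuous data. If $h$ is also symmetric, inequality (5) below shows that the runner-up has the largest p-value, and we recover the test of Hung and Fithian.

As an example, suppose one site records 6 events in one unit of exposure. Against a rival with no events in one unit, $p=1/64\approx0.016$. Against a rival with 2 events in two units, $p=129/6561\approx0.020$. The first site is verified to have the highest rate at $\alpha=0.05$, however many such rivals there are.

### 2.2 Proof of Theorem 1

We attach to each false statement a weight function $w\ge0$, such that the statement is verified with probability at most $\alpha\,\mathbb E w(X)$. We then show that the weights sum to at most one. We treat discrete data first and pass to continuous data at the end.

**Notation.** For $u=e_i-e_j$, write $p_u=p_{ij}$. This is defined at $x$ whenever the $u$-line through $x$ has positive mass, even if $h(x)=0$. Then

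$$p_{-u}(x)=1-p_u(x+u).\tag{4}$$

Apply (3) at $x+au$ with $s=b-a$, and sum over $a<0\le b$. For $v$ a transfer or zero and $t\ge0$, this gives

$$p_u\big(x+t(u-v)\big)\le p_u(x)\tag{5}$$

whenever both sides are defined.

For $x$ in the support of $h$ and $\omega\in[0,1]$, let

$$p_u^\omega(x)=\omega\,p_u(x)+(1-\omega)\,p_u(x+u)$$

be the randomized p-value. Let $\pi_u(x)$ be the length of the set $\{\omega:p_u^\omega(x)<1/2\}$. By (4), $p_u^\omega+p_{-u}^{1-\omega}=1$, so $\pi_u+\pi_{-u}=1$. Randomization is used only in the proof.

The first lemma is the main step. As the data move along $u$, the evidence in another direction cannot overtake the evidence in direction $u$.

**Lemma 1.** *Let $u,v$ be linearly independent transfers, and let $x$ and $x+u$ lie in the support. If $p_u^\omega(x)\le p_v^\omega(x)$ and $p_u^\omega(x)<1$, then $p_u(x+u)\le p_v(x+u)$.*

*Proof.* Put $h_0=h(x)$ and

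$$F(t)=h(x+tu),\qquad G(t)=h(x+tv),\qquad H(t)=h(x+u+tv).$$

Subscripts $+$ and $-$ denote sums over $t\ge0$ and $t<0$. The goal is

$$\frac{F_+-h_0}{F_++F_-}\le\frac{H_+}{H_++H_-}.$$

Let $\kappa=(G_++G_-)/(F_++F_-)$. The first hypothesis reads

$$G_+-\kappa F_+=\kappa F_--G_-\ge(1-\kappa)(1-\omega)h_0.\tag{6}$$

Suppose first that $\kappa\ge1$ or $G_+\ge F_+$. Then $G_+-h_0\ge\kappa(F_+-h_0)$, which says that $p_u(x+u)\le p_v(x+v)$. By (5), $p_v(x+v)\le p_v(x+u)$, and we are done.

Now suppose that $\kappa<1$ and $G_+<F_+$. By (6), $G_+\ge\kappa F_+$ and $G_-\le\kappa F_-$. Moreover $F_->0$, since otherwise (6) forces $\omega=1$ and $p_u^\omega(x)=1$. Hence $G_-<F_-$.

We use three consequences of (3). First, $F$ is log-concave with no internal zeros. Second,

$$F(t)H(t)\ge F(t+1)G(t)\ \ (t\ge0),\qquad F(t)H(t)\le F(t+1)G(t)\ \ (t<0).\tag{7}$$

These are (3) with $s=1$, based at $x+tv$ and at $x+tu$ respectively. Third, exchanging the roles of $u$ and $v$ gives $H(a)G(b+1)\le G(a+1)H(b)$ for $a<b$. Therefore $\Delta(t)=H(t)-G(t+1)$ satisfies

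$$\Delta(a)>0\ \Longrightarrow\ \Delta(b)\ge0\ \text{ for all } b>a.\tag{8}$$

*Upper tail.* For $t\ge-1$, let $m(t)=\sum_{s>t}F(s)/F(t+1)$ if $F(t+1)>0$, and $m(t)=0$ otherwise. By log-concavity, $m$ is nonincreasing. For $t\ge0$,

$$m(t)H(t)\ge\big(m(t-1)-1\big)G(t).$$

This is (7) when $F(t+1)>0$, and otherwise the right side is nonpositive. Summing and telescoping,

$$\sum_{t\ge0}m(t)\Delta(t)\ge m(-1)h_0-G_+=F_+-G_+>0.$$

Let $c\ge0$ be the first index with $\Delta(c)>0$. By (8) and the monotonicity of $m$, the left side is at most $m(c)\Delta_+$. Since $m(c)\le F_+/h_0$, we get $\Delta_+\ge h_0(1-G_+/F_+)$. Thus

$$H_+=G_+-h_0+\Delta_+\ge\frac{G_+}{F_+}(F_+-h_0)\ge\kappa(F_+-h_0).\tag{9}$$

*Lower tail.* For $t<0$, let $n(t)=\sum_{s\le t}F(s)/F(t+1)$ if $F(t)>0$, and $n(t)=0$ otherwise. Then $n$ is nondecreasing, and (7) gives $n(t)H(t)\le(1+n(t-1))G(t)$. Summing,

$$-\sum_{t<0}n(t)\Delta(t)\ge n(-1)h_0-G_-=F_--G_->0.$$

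Let $c<0$ be the last negative index with $\Delta(c)<0$. By (8), the left side is at most $-n(c)\Delta_-$. Since $n(c)\le F_-/h_0$, we get $-\Delta_-\ge h_0(1-G_-/F_-)$. Thus

$$H_-=G_-+h_0+\Delta_-\le\frac{G_-}{F_-}(F_-+h_0)\le\kappa(F_-+h_0).\tag{10}$$

Inequalities (9) and (10) give the goal. $\square$

**Lemma 2.** *Let $u,v$ be linearly independent transfers, and let $x$ and $z=x+nu$ lie in the support, where $n\ge1$. If $p_u^\omega(x)\le1/2\le p_v^\omega(x)$, then*

$$p_u(z)\le2\,p_v(z)\,p_u^\omega(x).$$

*Proof.* Multiply $h(x+tu+sv)$ by $\lambda^t$, where $\lambda\ge1$. This leaves $p_v$ unchanged and preserves (3) within the plane, which is the only place where Lemma 1 uses it. Write $\tilde p_u$ for the new p-value.

Because $F$ is log-concave and $F(1)>0$, the series $\sum_{t\ge1}\lambda^tF(t)$ increases continuously to infinity as $\lambda$ approaches its radius of convergence. We may therefore choose $\lambda$ so that $\tilde p_u^\omega(x)=1/2$.

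Apply Lemma 1 once with the given $\omega$, and then $n-1$ times with $\omega=1$. This gives $\tilde p_u(z)\le p_v(z)$. The factor $\lambda^t$ moves mass upward, so

$$\frac{p_u(z)}{p_u^\omega(x)}\le\frac{\tilde p_u(z)}{\tilde p_u^\omega(x)}\le2p_v(z).\qquad\square$$

A *claim* is a set $C$ of transfers that contains no opposite pair. It asserts that $v\cdot\theta>0$ for all $v\in C$, and it is verified on the set

$$A_C=\{x:\ h(x)>0\ \text{ and }\ p_v(x)\le\alpha/2\text{ for all }v\in C\}.$$

If $C$ is false, we choose some $u\in C$ with $u\cdot\theta\le0$ and call it the *direction* of $C$.

**Lemma 3.** *For a false claim $C$ with direction $u$, there is a function $w$ from the support to $[0,1]$ with the following properties.*

1. *$\mathbb P_\theta(X\in A_C)\le\alpha\,\mathbb E_\theta w(X)$.*
2. *$w\le\pi_v$ for all $v\in C$.*
3. *If $w(y)>0$, then some $y^*\in\{y,y+u\}$ lies in the support and has $p_v(y^*)<1/2$ for all $v\in C$.*

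*Proof.* Set $w=1$ on $A_C$. On each $u$-line that meets $A_C$, let $z$ be the lowest point of $A_C$, and put $q=p_u(z)/\alpha\le1/2$. At support points $y$ below $z$, let $w(y)$ be the length of $\{\omega:p_u^\omega(y)<q\}$. Set $w=0$ everywhere else.

Give the line the law proportional to $h$. The part of $A_C$ on the line has probability at most $p_u(z)$. The randomized p-value is uniform, so the expected weight below $z$ equals $q-p_u(z)$. Hence

$$(1-\alpha)\,\mathbb P(A_C)\le\alpha\,\mathbb E[w;\ \text{below }z].$$

The true conditional law on the line differs by the nonincreasing factor $e^{t\,u\cdot\theta}$, which preserves this inequality. Adding $\alpha\,\mathbb P(A_C)$ to both sides and averaging over lines gives property 1.

Properties 2 and 3 are immediate on $A_C$. For $y$ below $z$, we have

$$p_u^\omega(y)<q\ \Longrightarrow\ p_v^\omega(y)<1/2\ \text{ for all }v\in C.\tag{11}$$

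For $v=u$ this holds because $q\le1/2$. If it failed for another $v$, Lemma 2 would give $p_u(z)\le\alpha\,p_u^\omega(y)<\alpha q=p_u(z)$.

Property 2 follows from (11). If $w(y)>0$, then $p_u(y+u)=p_u^0(y)<q$. So either $y+u=z$, or (11) applies at $y+u$ with $\omega=1$. This gives property 3. $\square$

Two claims $C,C'$ *conflict* if $v\in C$ and $-v\in C'$ for some $v$.

**Lemma 4.** *Let $C,C'$ be conflicting false claims, with directions $u,u'$ and weights $w,w'$. Then $w+w'\le1$. If $u-u'$ is a transfer or zero, then $ww'=0$.*

*Proof.* The first statement follows from $\pi_v+\pi_{-v}=1$. Suppose both weights are positive at $y$. Property 3 and (4) give points $y_1\in\{y,y+u\}$ and $y_2\in\{y,y+u'\}$ with

$$p_v(y_1)<1/2<p_v(y_2+v).$$

The vector $y_1-y_2$ is one of $0$, $u$, $-u'$ and $u-u'$, so it is a transfer or zero. Since $y_2+v=y_1+v-(y_1-y_2)$, this contradicts (5). $\square$

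**Discrete data.** Fix an index $b$ that maximizes $\theta_b$, and let $C_i=\{e_i-e_j:j\ne i\}$. For $i\ne b$ the claim $C_i$ is false, and we give it the direction $e_i-e_b$. Any two of these directions differ by a transfer. By Lemma 4, at most one of the corresponding weights is positive at each point.

If the maximum is tied, $C_b$ is also false. It conflicts with every other $C_i$, so the weights still sum to at most one. Property 1 now gives

$$\mathbb P_\theta(\text{error})\le\alpha\,\mathbb E_\theta\sum_{i:\,C_i\text{ false}}w_i(X)\le\alpha .$$

**Continuous data.** All p-values at $X$ are almost surely defined and different from $1/2$. Let $C$ be false with direction $u$. On each $u$-line where $A_C$ has positive measure, let $r$ be the essential supremum of $p_u$ on $A_C$. Let $w$ be the indicator of the union of $A_C$ and the segments $\{r<p_u<r/\alpha\}$. Property 1 follows as before.

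Take $y$ in such a segment, so that $p_u(y)<1/2$. There is a point $z\in A_C$ above $y$ with $\alpha\,p_u(y)<p_u(z)$. Suppose that $p_v(y)>1/2$ for some $v\in C$. Apply Lemma 2, with $\omega=1$, to the restrictions of $h$ to finer and finer grids through $y$ and $z$. Riemann sums of integrable log-concave functions converge, so $p_u(z)\le\alpha\,p_u(y)$, a contradiction. Thus, almost surely,

$$w(X)>0\ \Longrightarrow\ p_v(X)<1/2\ \text{ for all }v\in C.\tag{12}$$

Since $p_v+p_{-v}=1$, conflicting claims have disjointly supported weights. These sum to at most one, which completes the proof. $\square$

**Commentary.** Conditioning on a line follows Gutmann and Maymin (1987) and Hung and Fithian (2019). For Gaussians, the analogue of Lemma 2 reduces to the fact that correlations are at most one, and it appears in the proof of Theorem 2 of Sood (2025). Lemma 1 replaces that linear argument. Its summation by parts is in the style of Stein's method.

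Lemma 4 addresses a difficulty special to counts. When many candidates are nearly tied, pairwise bounds on the weights do not control their sum. Using the same benchmark $b$ for all challengers leaves at most one of them with positive weight.

Transfer-concavity is preserved under $x\mapsto-x$. The theorem therefore also verifies that the loser is the worst.

## 3 Top-$K$ Methods

We now apply the same tests to the two top-$K$ problems considered by Goldwasser et al. (2025). The results hold for transfer-concave $h$ in each of three settings.

- **(a)** The data are continuous.
- **(b)** The data are discrete, and $h(x)=g(\sum_jx_j)\prod_jf_j(x_j)$ with each $f_j$ log-concave. This includes independent samples and multinomials.
- **(c)** The data are discrete, and each test concedes one count. That is, $i$ beats $j$ only if $p_{ij}(X-e_i+e_j)\le\alpha/2$.

In a tournament, setting (c) moves a single win from $i$ to $j$ before comparing them. In that setting we build the weights of Lemma 3 from the smaller verification set.

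**Lemma 5.** *Let $C,C'$ be false claims with weights $w,w'$, where $e_a-e_b\in C$ and $e_b-e_a\in C'$. In settings (a) and (c), $ww'=0$ almost surely. In setting (b), the same holds if the direction $e_i-e_j$ of $C'$ has $i\ne b$ and $j\ne a$.*

*Proof.* Setting (a) follows from (12).

For setting (c) it suffices to prove (12) again, since $p_v+p_{-v}\ge1$. It is clear on the verification set. Let $y$ lie below $z$ with $w(y)>0$, in the notation of Lemma 3, and put $z'=z-u$. By (5),

$$p_v(z')\le p_v(z-v)\le\alpha/2\quad\text{for all }v\in C.$$

This settles the case $y=z'$. Otherwise, recall that $\alpha\,p_u(y+u)<p_u(z)$. Tail sums of a log-concave sequence are log-concave, so $\alpha\,p_u(y)<p_u(z')$. In particular $p_u(y)<1/2$. Lemma 2, applied to $y$ and $z'$ with $\omega=1$, now rules out $p_v(y)\ge1/2$.

In setting (b), suppose $w'(y)>0$, and take $y^*$ from property 3. If $j=b$ or $i=a$, then (5) gives $p_{ba}(y)\le p_{ba}(y^*)$. Otherwise $y$ and $y^*$ agree in coordinates $a$ and $b$, and the product form gives equality. Hence $p_{ba}(y)<1/2$, so $w(y)\le\pi_{e_a-e_b}(y)=0$. $\square$

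In the proofs below, we label the candidates so that $\theta_1\ge\dots\ge\theta_d$.

### 3.1 Ordered Ranking

**Procedure 1.** If some remaining candidate beats all the other remaining candidates, give it the next rank and remove it. Repeat until no such candidate exists. All p-values are those of the full model.

The procedure errs if some ranked candidate is not strictly better than all those that remained at its step.

**Corollary 1.** *In settings (a)–(c), Procedure 1 errs with probability at most $\alpha$.*

*Proof.* Let $k_0$ be the first $k$ with $\theta_k=\theta_{k+1}$, or $k_0=d$ if there is none. If the first error gives rank $k$ to candidate $i$, then $k\le k_0$ and the claim

$$C_{k,i}=\{e_l-e_m:\ l<k,\ m>l\}\cup\{e_i-e_m:\ m\ge k,\ m\ne i\}$$

is verified. If $i>k$, call the claim *ordinary* and give it the direction $e_i-e_k$. The only other possibility is $i=k=k_0<d$. Call this claim *special* and give it the direction $e_{k_0}-e_{k_0+1}$.

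These claims conflict pairwise, and it suffices to show that their weights sum to at most one. Lemma 5 does this in settings (a) and (c).

In setting (b), fix $y$ and call a claim *active* if its weight at $y$ is positive. By Lemma 4, at most one ordinary claim is active for each $k$. If none is active, we are done. Otherwise, let $C_{k,i}$ be the active ordinary claim with the least $k$.

Every other active claim contains $e_k-e_i$. By Lemma 5, its direction $e_{i'}-e_{j'}$ must have $i'=k$ or $j'=i$. For an ordinary claim $C_{k',i'}$, this forces $k'=i$, and hence $i\le k_0$. For the special claim, it forces $i>k_0$. So at most one other claim is active, and the two weights sum to at most one by Lemma 4. $\square$

### 3.2 Top-$K$ Set

**Procedure 2.** Fix $K$ in advance. Verify a set $S$ of size $K$ if every member of $S$ beats every nonmember.

**Corollary 2.** *In settings (a)–(c), the probability of verifying a set $S$ with $\min_{i\in S}\theta_i\le\max_{j\notin S}\theta_j$ is at most $\alpha$.*

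*Proof.* The claims $C_S=\{e_a-e_b:a\in S,\ b\notin S\}$ conflict pairwise, so Lemma 5 settles (a) and (c).

In setting (b), let $S^*=\{1,\dots,K\}$. For $S\ne S^*$, use the direction $e_i-e_j$, where $i=\max S>K$ and $j=\min S^c\le K$. Take distinct sets $S,S'\ne S^*$, with indices $i,j$ and $i',j'$. We show that their weights are never both positive.

If $i=i'$ or $j=j'$, this is Lemma 4. Otherwise assume that $j<j'$, so that $j\in S'\setminus S$. There is some $a\in S\setminus S'$ other than $j'$. If there were not, $S$ and $S'$ would differ only at $j$ and $j'$, which would give $i=i'$. Lemma 5 now applies with $b=j$, because $i'>K\ge b$ and $j'\ne a$.

Thus at most one set other than $S^*$ has positive weight at any point. If $C_{S^*}$ is false, Lemma 4 shows that including its weight keeps the sum at most one. $\square$

## 4 Applications

### 4.1 Independent Samples

**Proposition 1.** *Let $h(x)=g(\sum_jx_j)\prod_jf_j(x_j)$, with finite mass on each transfer line. If every $f_j$ is log-concave with interval support, then $h$ is transfer-concave.*

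*Proof.* Take $u=e_i-e_j$ in (3). The factor $g$ and the factors $f_k$ with $k\ne i,j$ agree on the two sides. In coordinate $i$, the shifts $su$ and $t(u-v)$ are both nonnegative. In coordinate $j$, they are both nonpositive. The required inequalities for $f_i$ and $f_j$ are therefore instances of log-concavity. $\square$

The first four rows of the table correspond to

$$f_j(x)=\binom{n_j}{x},\qquad \frac{n_j^x}{x!},\qquad e^{-\sigma_j^2x^2/2},\qquad x^{(n_j-3)/2}\mathbf 1\{x>0\}.$$

In the third, $X_j$ is the observation divided by $\sigma_j^2$. In the fourth, it is the residual sum of squares.

### 4.2 Tournaments and Strata

A polynomial is *stable* if it does not vanish when all its arguments have positive imaginary part. Differentiating a stable polynomial, or setting one variable equal to a real number, gives a stable polynomial or zero (Wagner, 2011, Lemma 2.4).

**Proposition 2.** *If $h\ge0$ and $P(z)=\sum_xh(x)z^x$ is a homogeneous stable polynomial, then $h$ is transfer-concave.*

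The proof rests on the rhombus inequality (13). For the connection between such inequalities and stable polynomials, see Speyer (2005) and Brändén (2010).

*Proof.* Replacing each $z_j$ by $z_j+\varepsilon\sum_kz_k$ preserves stability and makes all coefficients of the given degree positive. Since (3) passes to the limit $\varepsilon\to0$, we may assume that the support of $h$ is a full lattice simplex.

Fix $y$ in the simplex and distinct indices $i,j,k$. Differentiate $y_l$ times in $z_l$ for each $l\ne i$. Then set $z_i=1$, and set $z_l=0$ for $l\notin\{i,j,k\}$. This gives a stable polynomial $Q(z_j,z_k)$ with $Q(0,0)>0$.

Factoring $Q$ in $z_j$ shows that $\operatorname{Im}(\partial_jQ/Q)\le0$ when both arguments lie in the upper half-plane. By continuity, this also holds when $z_j=0$ and $z_k$ is small. The ratio is real at the origin, so $\partial_k(\partial_jQ/Q)(0,0)\le0$. Reading off coefficients gives

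$$h(y)\,h(y+e_j+e_k-2e_i)\le h(y+e_j-e_i)\,h(y+e_k-e_i).\tag{13}$$

The same operations show that the values of $h$ on a transfer line are the coefficients of a real-rooted polynomial. By Newton's inequalities, (13) therefore also holds for $j=k$.

Now let $u=e_i-e_j$. By (13), the ratio $h(y+u)/h(y)$ does not increase under a step $e_i-e_k$ or $e_l-e_j$ within the simplex. Each vector $u-v$ is a sum of at most two such steps, along which every coordinate moves monotonically. If the left side of (3) is positive, all intermediate points thus lie in the simplex. Multiplying the one-step inequalities gives (3). $\square$

In the Bradley–Terry and Luce models, independent contests are held among fixed sets $S_m$. Player $j\in S_m$ wins contest $m$ with probability proportional to $e^{\theta_j}$. The win totals follow (1) with

$$P(z)=\prod_m\sum_{j\in S_m}z_j,$$

which is stable for every schedule.

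Next, consider independent binary outcomes with log-odds $\theta_j+\beta_s$ for treatment $j$ in stratum $s$. Condition on the number of successes in each stratum. The treatment totals then follow (1), and $P$ is a product of elementary symmetric polynomials with repeated arguments. Each factor is a multiple of a $t$-derivative of $\prod_j(t+z_j)^{n_{js}}$ at $t=0$, so it is stable. The cell sizes $n_{js}$ are arbitrary.

### 4.3 Unknown Variances

Normal means with unknown variances fall outside (1). A short extension of the Gaussian argument of Sood (2025) covers them.

**Proposition 3.** *Let $X\sim\mathcal N(\mu,\Sigma)$, with $\sigma_{ij}^2=\operatorname{Var}(X_i-X_j)>0$. Let $(\tau_{ij})$ be positive random thresholds, independent of $X$, with $\mathbb E[2\bar\Phi(\tau_{ij}/\sigma_{ij})]\le\alpha$, where $\bar\Phi$ is the standard normal tail. Say that $i$ beats $j$ if $X_i-X_j\ge\tau_{ij}$. Then the winner test and Procedures 1 and 2 each err about $\mu$ with probability at most $\alpha$.*

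*Proof.* Let $C$ be a false claim with direction $u$, and let $W_C=\{v\cdot X>0\text{ for all }v\in C\}$. Put $Z=u\cdot(X-\mu)/\sigma_u$, and condition on $X-Z\Sigma u/\sigma_u$, which is independent of $Z$.

Each $v\cdot X$ is affine in $Z$, with slope at most $\sigma_v$. If $W_C$ is nonempty, it is an interval $a<Z<a'$ with $a\ge0$, and some $v\in C$ has $v\cdot X=0$ at $Z=a$. This $v$ does not depend on the thresholds. Verification requires $Z\ge a+\tau_v/\sigma_v$. For $r\ge0$, log-concavity of $\bar\Phi$ gives

$$\mathbb P(Z\ge a+r\mid a<Z<a')\le\frac{\bar\Phi(a+r)}{\bar\Phi(a)}\le2\bar\Phi(r).$$

Hence $C$ is verified with probability at most $\alpha\,\mathbb P(W_C)$. The events $W_C$ are disjoint for conflicting claims, so these bounds sum to at most $\alpha$. $\square$

The hypothesis says only that each two-sided test has level $\alpha$. It holds for paired $t$-tests under any unknown covariance. It also holds for Welch's statistic referred to the $t$ distribution with $\min(n_i,n_j)-1$ degrees of freedom, which is conservative for all variance ratios (Mickey and Brown, 1966).

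## 5 Discussion

Rank verification without multiplicity correction does not depend on balance or on normality. In the standard models for unbalanced count data, the usual exact pairwise tests already account for the selection of the winner.

Several questions remain. For dependent counts outside setting (b), our top-$K$ procedures concede one count per test, although the winner test does not. We do not know whether this concession is necessary. Transfer-concavity also does not include every Schur-concave carrier or every Gaussian covariance, and we do not know whether Theorem 1 holds for all log-concave densities. Finally, the p-values (2) are elementary for independent samples but can be expensive in large tournaments. Any computable upper bound on them may be used in their place.

## Appendix A: Error Rate for General Carriers

Let $d\ge3$ and $\varepsilon=\alpha/(2+(d-2)\alpha)$. Consider integer arrays $(N_{ij})_{i\ne j}$ with $|N_{ij}|\le M$, and let $B$ be the vector of row sums. Give an array weight $1-d\varepsilon$ if $B=0$, weight $\varepsilon$ if $B\in\{e_1,\dots,e_d\}$, and weight zero otherwise. Let $h$ place this weight at the point

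$$x=\sum_{i\ne j}N_{ij}\,t_{ij}\,(e_i-e_j),$$

where the $t_{ij}$ are distinct powers of $4M+1$. Coordinate $x_k$ determines row $k$ and column $k$ of the array. Moving along $e_i-e_j$ can therefore change only $N_{ij}$ and $N_{ji}$.

Suppose that $B=e_i$ and that no entry equals $\pm M$. The line through $x$ in direction $e_i-e_j$ then carries three points. In decreasing order of $x_i$, they have $B=e_i$, $B=0$ and $B=e_j$. Hence

$$p_{ij}(x)=\frac{\varepsilon}{1-(d-2)\varepsilon}=\frac\alpha2\quad\text{for every }j\ne i,$$

and $i$ is verified.

At $\theta=0$, every verification is an error. As $M\to\infty$, the numbers of arrays with each allowed $B$ are asymptotically equal, and the fraction with an entry $\pm M$ vanishes. The error probability thus tends to $d\varepsilon=d\alpha/(2+(d-2)\alpha)$.
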